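\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Short Proofs for Online Learning of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathcal F_q$ consist of the absolutely continuous real functions on $[0,1]$ with $\|f'\|_q \le 1$, and let $\opt_p(\mathcal F_q)$ be the minimax sum of $p^{\text{th}}$ powers of errors when such a function is predicted online. We give a short, self-contained proof of the theorem of Geneson and Zhou that $\opt_{1+\varepsilon}(\mathcal F_q)=\Theta(\varepsilon^{-1/2})$, uniformly for $\varepsilon \in (0,1)$ and $q \in [2,\infty]$. The main simplification is in the lower bound. Our adversary takes its slopes to be the imaginary parts of products of the numbers $1 \pm i\delta$. The modulus of these products controls the smoothness of the function, and their mean controls the error of the learner. We also give short proofs of the two theorems of Geneson and Zhou that concern $q \in (1,2)$.
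\end{abstract}

\section{Introduction}

Suppose that a surveyor is sent to one point after another along a road, and must guess the elevation at each point before measuring it. If the road is never steep, then each measurement says something about the points nearby. How much error can the surveyor be forced to accumulate when an adversary chooses both the road and the points?

Kimber and Long \cite{kl} studied this question in the following model. A function $f:[0,1] \to \mathbb R$ from a known class $\mathcal F$ is hidden from a deterministic algorithm $A$. On trial $t=0,\ldots,m$, the algorithm is shown $x_t \in [0,1]$, makes a guess $\hat y_t$, and is then told $f(x_t)$. Its error is $e_t=|\hat y_t-f(x_t)|$. Trial $0$ is free, and we set
\[ \opt_p(\mathcal F)=\inf_A\ \sup_{f \in \mathcal F}\ \sup_{m,\,x_0,\ldots,x_m}\ \sum_{t=1}^m e_t^p. \]
For $q \in [1,\infty]$, the class $\mathcal F_q$ consists of the absolutely continuous $f$ with $\|f'\|_q \le 1$. These classes shrink as $q$ grows, so
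\begin{equation}\label{nest}
\opt_p(\mathcal F_\infty) \le \opt_p(\mathcal F_q) \le \opt_p(\mathcal F_2) \qquad \text{for } q \in [2,\infty].
\end{equation}

For $q \ge 2$, the paper \cite{kl} showed that $\opt_p(\mathcal F_q)$ is infinite for $p=1$, equals $1$ for $p \ge 2$, and is $O(\frac{1}{p-1})$ in between. The paper \cite{long} showed that for $p=1$ the optimal error over $m$ trials is $\Theta(\sqrt{\log m})$. The correct order for $p \in (1,2)$ is given by the main theorem of Geneson and Zhou \cite[Theorem 1.2]{gz}, which first appeared in \cite{geneson}. We prove it here with explicit constants.

\begin{thm}\label{main}
For every $\varepsilon \in (0,1)$ and $q \in [2,\infty]$,
\[ \frac{1}{64\sqrt{\varepsilon}} \le \opt_{1+\varepsilon}(\mathcal F_q) \le \sqrt{1+\frac1\varepsilon}. \]
In particular, $\opt_{1+\varepsilon}(\mathcal F_q)=\Theta(\varepsilon^{-1/2})$ with absolute constants.
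\end{thm}

The only earlier proof that we know of is the one in \cite{geneson,gz}. Most of its work is in the lower bound, which adapts the adversary of \cite{long}. That adversary bisects dyadic intervals, proposes a perturbation at each midpoint, and rejects it if it would create a slope outside $[-1,1]$. To show that at most half of the proposals are rejected, the proof builds a second family of functions and bounds the integrals of their squared derivatives by a double induction.

We keep the dyadic inputs, but choose perturbations that never have to be rejected. The auxiliary functions, the double induction, and the count of rejections are all replaced by two facts: the numbers $1+i\delta$ and $1-i\delta$ have the same modulus, and their average is $1$. The slopes that result come from complex Riesz products. These are a classical tool in harmonic analysis, going back to Salem and Zygmund \cite{sz}; see \cite{blei} for their use in connection with Khintchine's inequality. The underlying phenomenon, that a bounded martingale can have variation of order $\sqrt n$ in $n$ steps, is also classical \cite{mz}. Our contribution is to turn these products into an adversary.

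The upper bound in \cite{geneson,gz} applies H\"older's inequality to two lemmas quoted from \cite{kl}. We follow the same outline, but prove both ingredients in a few lines each. For the first, we switch to a learner based on Kaczmarz's projection method \cite{kaczmarz}, for which the required inequality comes from a one-line identity. Learners of this type were used for squared error in \cite{fm}. For the second, we use a standard packing argument, of the kind used in \cite[Section 3]{gz} and \cite{dmm}.

The paper \cite{gz} has two other theorems about the classes $\mathcal F_q$, numbered 1.3 and 1.1 there. They play no part in Theorem \ref{main}, but they also have short proofs.

\begin{thm}\label{square}
For every $\varepsilon \in (0,1)$, we have $\frac{1}{16\varepsilon} \le \opt_2(\mathcal F_{1+\varepsilon}) \le \frac1\varepsilon$.
\end{thm}

\begin{thm}\label{exact}
If $q>1$ and $p \ge 2+\frac{1}{q-1}$, then $\opt_p(\mathcal F_q)=1$.
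\end{thm}

Section \ref{s:main} contains the entire proof of Theorem \ref{main}. Section \ref{s:small} proves Theorems \ref{square} and \ref{exact}, and Section \ref{s:open} has some closing remarks and questions. None of the proofs relies on a result from the papers cited above.

\section{Sharp bounds for $p \in (1,2)$ and $q \ge 2$}\label{s:main}

By \eqref{nest}, we need an upper bound for $\mathcal F_2$ and a lower bound for $\mathcal F_\infty$. A learner can answer a repeated input correctly and otherwise ignore it, so in all upper bounds we take the inputs to be distinct. For $t \ge 1$, write $d_t=\min_{j<t}|x_t-x_j|$.

\subsection{An upper bound for $\opt_{1+\varepsilon}(\mathcal F_2)$}

Our learner stores a step function $g$, initially $0$, as its estimate of $f'$. On trial $t \ge 1$, it finds an earlier input $u$ nearest to $x_t$ and guesses
\[ \hat y_t=f(u)+\int_u^{x_t} g. \]
Once it is told $f(x_t)$, it adds the constant $\mu=\frac{f(x_t)-\hat y_t}{x_t-u}$ to $g$ on the interval between $u$ and $x_t$.

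\begin{lem}\label{proj}
For every $f \in \mathcal F_2$, this learner satisfies $\sum_{t=1}^m e_t^2/d_t \le 1$.
\end{lem}

\begin{proof}
Since $f(x_t)-\hat y_t=\int_u^{x_t}(f'-g)$, the number $\mu$ is the mean of $f'-g$ between $u$ and $x_t$. Subtracting this mean on an interval of length $d_t$ lowers $\int_0^1(f'-g)^2$ by exactly $d_t\mu^2=e_t^2/d_t$. This integral is at most $1$ initially and is never negative.
\end{proof}

\begin{lem}\label{pack}
The $k^{\text{th}}$ largest of $d_1,\ldots,d_m$ is at most $1/k$.
\end{lem}

\begin{proof}
If $k$ trials have $d_t \ge d$, then their inputs together with $x_0$ are $k+1$ points of $[0,1]$ at pairwise distance at least $d$. Hence $kd \le 1$.
\end{proof}

The Cauchy--Schwarz inequality combines the two lemmas.

\begin{thm}\label{upper}
For $\varepsilon \in (0,1)$, we have $\opt_{1+\varepsilon}(\mathcal F_2) \le \sqrt{1+1/\varepsilon}$.
\end{thm}

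\begin{proof}
Lemma \ref{proj} gives $e_t \le \sqrt{d_t}$ for each $t \ge 1$. Therefore, by Lemmas \ref{proj} and \ref{pack},
\[ \left(\sum_{t=1}^m e_t^{1+\varepsilon}\right)^2 \le \left(\sum_{t=1}^m e_t d_t^{\varepsilon/2}\right)^2 \le \sum_{t=1}^m \frac{e_t^2}{d_t} \cdot \sum_{t=1}^m d_t^{1+\varepsilon} \le \sum_{k=1}^\infty \frac{1}{k^{1+\varepsilon}} \le 1+\frac1\varepsilon. \qedhere \]
\end{proof}

\subsection{A lower bound for $\opt_{1+\varepsilon}(\mathcal F_\infty)$}

We first bound the plain sum of the errors, so that $\varepsilon$ does not enter the construction.

\begin{lem}\label{riesz}
Let $n$ be a positive integer and $m=2^n$. For every algorithm, there are $f \in \mathcal F_\infty$ and inputs $x_0,\ldots,x_m$ such that $\sum_{t=1}^m e_t \ge \sqrt n/4$.
\end{lem}

\begin{proof}
Let $\delta=1/\sqrt n$. On trials $0$ and $1$, the adversary reveals $f(0)=f(1)=0$. It then plays $n$ stages, in each of which it bisects every interval between consecutive inputs. This takes $2^n-1$ more trials. Each interval carries a complex label whose imaginary part is the slope between the values revealed at its endpoints. The label of $[0,1]$ is $\frac12$.

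To bisect an interval $[u,u+\ell]$ with label $z$, the adversary asks for the value at the midpoint, and reveals whichever of
\[ \frac{f(u)+f(u+\ell)}{2} \pm \frac{\delta\ell}{2}\re z \]
is farther from the guess, breaking ties arbitrarily. The error is at least $\frac{\delta\ell}{2}|\re z| \ge \frac{\delta\ell}{2}\re z$. The two halves now have slopes
\[ \im z \pm \delta\re z=\im\big(z(1 \pm i\delta)\big), \]
and we give them the corresponding labels $z(1 \pm i\delta)$.

The two new labels average to $z$, so the sum $\sum \ell z$ over the current intervals is always $\frac12$. Thus the errors in each stage total at least $\frac\delta2\re\sum \ell z=\frac\delta4$, and the errors in all $n$ stages total at least $\frac{n\delta}{4}=\frac{\sqrt n}{4}$.

After the last stage, every label has modulus $\frac12\left(1+\frac1n\right)^{n/2}<\frac{\sqrt{\mathrm e}}{2}<1$. So the piecewise linear function $f$ through all of the revealed points has its slopes in $[-1,1]$, and it lies in $\mathcal F_\infty$.
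\end{proof}

It remains to choose the number of stages.

\begin{thm}\label{lower}
For $\varepsilon \in (0,1)$, we have $\opt_{1+\varepsilon}(\mathcal F_\infty) \ge \frac{1}{64\sqrt\varepsilon}$.
\end{thm}

\begin{proof}
Apply Lemma \ref{riesz} with $n=\lceil 1/\varepsilon \rceil$, so that $m^\varepsilon=2^{n\varepsilon} \le 4$. By convexity of $x^{1+\varepsilon}$,
\[ \sum_{t=1}^m e_t^{1+\varepsilon} \ge \frac{1}{m^{\varepsilon}}\left(\sum_{t=1}^m e_t\right)^{1+\varepsilon} \ge \frac14\left(\frac{\sqrt n}{4}\right)^{1+\varepsilon} \ge \frac{\sqrt n}{64} \ge \frac{1}{64\sqrt\varepsilon}. \qedhere \]
\end{proof}

Theorems \ref{upper} and \ref{lower}, together with \eqref{nest}, complete the proof of Theorem \ref{main}.

\section{Results for $q \in (1,2)$}\label{s:small}

Here we use the same learner and potential as \cite{gz}. The difference is that the explicit inequalities in \cite[Lemmas 2.7, 2.8, and 2.14]{gz}, whose proofs involve a fourth derivative and a numerical case analysis, are replaced by the Cauchy--Schwarz and H\"older inequalities.

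Fix $q \in (1,2)$ and $f \in \mathcal F_q$. Let $f_t$ agree with $f$ at $x_0,\ldots,x_t$, be linear between consecutive ones, and be constant beyond the outermost ones. The algorithm LININT of \cite{kl} guesses $\hat y_t=f_{t-1}(x_t)$. Put $J_t=\int_0^1|f_t'|^q$, so that $J_0=0$. Between consecutive inputs, $f_t'$ is the mean of $f'$, so Jensen's inequality gives $J_t \le 1$. Call trial $t \ge 1$ \textit{interior} if $x_t$ lies between two earlier inputs, and \textit{exterior} otherwise.

\subsection{Bounds for squared error}

The next proof is the standard second-derivative argument for the uniform convexity of $L^q$. See \cite{bcl} for the sharp form of that convexity, and \cite{rx} for a closely related inequality for martingales.

\begin{lem}\label{gain}
On an exterior trial, \textnormal{LININT} has $e_t \le 1$ and $J_t-J_{t-1} \ge e_t^2$. On an interior trial, it has $J_t-J_{t-1} \ge 2(q-1)e_t^2$.
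\end{lem}

\begin{proof}
On an exterior trial, $1 \ge J_t-J_{t-1}=d_t(e_t/d_t)^q \ge e_t^q$, which gives both claims.

On an interior trial, we may assume $e_t>0$. Let $I$ be the interval between consecutive earlier inputs that contains $x_t$, and let $s$ be the slope of $f_{t-1}$ on $I$. The function $f_t-f_{t-1}$ is a tent on $I$ with peak $\pm e_t$, so its derivative $h$ satisfies $\int_I h=0$ and $\int_I|h|=2e_t$. Define
\[ \varphi(\tau)=\int_I|s+\tau h|^q \qquad \text{for } \tau \in [0,1]. \]
Then $\varphi(1)-\varphi(0)=J_t-J_{t-1}$, and $\varphi'(0)=0$ since $\int_I h=0$. By convexity, $\varphi \le \max(J_{t-1},J_t) \le 1$. As $0<2-q<q$ and $|I| \le 1$, H\"older's inequality then gives $\int_I|s+\tau h|^{2-q} \le 1$.

On $I$, the function $h$ takes two values, both nonzero. Hence $\varphi'$ is absolutely continuous, and for all but at most two $\tau$ the Cauchy--Schwarz inequality gives
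\[ \varphi''(\tau)=q(q-1)\int_I|s+\tau h|^{q-2}h^2 \ge q(q-1)\frac{\left(\int_I|h|\right)^2}{\int_I|s+\tau h|^{2-q}} \ge 4(q-1)e_t^2. \]
Integrating twice proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{square}]
Let $q=1+\varepsilon$. Summing Lemma \ref{gain} over all trials gives $\varepsilon\sum_{t=1}^m e_t^2 \le J_m \le 1$.

For the lower bound we use the binary search adversary of \cite{kl,gz}. It reveals $f(0)=0$ and $f(1)=\frac12$. On each of the next $k=\lceil 1/\varepsilon \rceil$ trials, it bisects the one interval whose endpoint values differ, and reveals whichever of $0$ and $\frac12$ is farther from the guess. The squared errors total at least $\frac{k}{16} \ge \frac{1}{16\varepsilon}$. The piecewise linear function through the revealed points has $\int_0^1|f'|^q=2^{-k}(2^{k-1})^q=2^{k\varepsilon-q} \le 1$.
\end{proof}

\subsection{The exact value for large $p$}

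When $p$ is large, the factor $2(q-1)$ in Lemma \ref{gain} can be absorbed by the extra powers of the error.

\begin{lem}\label{small}
If $p \ge 2+\frac{1}{q-1}$, then \textnormal{LININT} has $e_t^{p-2} \le 2(q-1)$ on every interior trial.
\end{lem}

\begin{proof}
Let $r=\frac{q}{q-1}$, so that $p-2 \ge r-1$. Write $x_t=(1-\lambda)u+\lambda v$, where $u<v$ are the earlier inputs adjacent to $x_t$. Then
\[ f(x_t)-\hat y_t=(1-\lambda)\int_u^{x_t}f'-\lambda\int_{x_t}^v f'. \]
The two intervals of integration have lengths at most $\lambda$ and $1-\lambda$, so H\"older's inequality gives
\[ e_t^r \le \lambda(1-\lambda)^r+(1-\lambda)\lambda^r \le \frac1r. \]
The last step uses $y(1-y)^r \le y\exp(-ry) \le \frac{1}{2r}$ for $y \in [0,1]$. In particular $e_t \le 1$, and so $e_t^{p-2} \le e_t^{r-1} \le r^{1/r}/r \le 2/r \le 2(q-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
The inputs $0,1$ force an error of at least $1$ on one of the functions $f(x)=\pm x$, so $\opt_p(\mathcal F_q) \ge 1$. If $q \in (1,2)$, then Lemmas \ref{gain} and \ref{small} give $e_t^p \le J_t-J_{t-1}$ for every $t \ge 1$, so LININT has $\sum_{t=1}^m e_t^p \le 1$. If $q \ge 2$, then the learner of Lemma \ref{proj} has $\sum_{t=1}^m e_t^2 \le 1$ because $d_t \le 1$, and hence $\sum_{t=1}^m e_t^p \le 1$.
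\end{proof}

\section{Discussion and open problems}\label{s:open}

The lemmas of Section \ref{s:main} also recover the $\Theta(\sqrt{\log m})$ bound of \cite{long}. For $q \in [2,\infty]$, the optimal worst-case value of $\sum_{t=1}^m e_t$ is at least $\frac14\sqrt{\lfloor \log_2 m \rfloor}$ by Lemma \ref{riesz}. It is at most $\sqrt{1+\ln m}$ by Lemmas \ref{proj} and \ref{pack} and the Cauchy--Schwarz inequality.

We chose the constants in Theorem \ref{main} to keep the proof short, and the problem of narrowing the gap between them was raised in \cite{gz}. Our argument does not decide whether $\sqrt\varepsilon\,\opt_{1+\varepsilon}(\mathcal F_q)$ has a limit as $\varepsilon \to 0$, or how such a limit would depend on $q \in [2,\infty]$.

Finally, for $p,q \in (1,2)$, Xie \cite{xie} proved that $\opt_p(\mathcal F_q)=O(\min(p-1,q-1)^{-1})$. It would be interesting to know whether a multiplicative adversary like the one in Lemma \ref{riesz} can give sharp lower bounds as $p$ and $q$ both approach $1$.

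\begin{thebibliography}{99}

\bibitem{bcl} K. Ball, E. A. Carlen, and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms. \textit{Invent. Math.} 115 (1994), 463--482.

\bibitem{blei} R. Blei, From Parseval to Grothendieck and a little beyond, part I. arXiv:1812.05412 (2018).

\bibitem{dmm} I. Doron-Arad, I. Mehalel, and E. Mossel, Online realizable regression and applications for ReLU networks. arXiv:2602.19172 (2026).

\bibitem{fm} V. Faber and J. Mycielski, Applications of learning theorems. \textit{Fund. Inform.} 15 (1991), 145--167.

\bibitem{geneson} J. Geneson, Sharper bounds for online learning of smooth functions of a single variable. arXiv:2105.14648 (2021).

\bibitem{gz} J. Geneson and E. Zhou, Online learning of smooth functions. \textit{Theoret. Comput. Sci.} (2023). Numbering follows arXiv:2301.01434.

\bibitem{kaczmarz} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \textit{Bull. Int. Acad. Polon. Sci. Lett. A} 35 (1937), 355--357.

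\bibitem{kl} D. Kimber and P. M. Long, On-line learning of smooth functions of a single variable. \textit{Theoret. Comput. Sci.} 148 (1995), 141--156.

\bibitem{long} P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable. \textit{Theoret. Comput. Sci.} 241 (2000), 25--35.

\bibitem{mz} J.-F. Mertens and S. Zamir, The maximal variation of a bounded martingale. \textit{Israel J. Math.} 27 (1977), 252--276.

\bibitem{rx} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality. \textit{Ann. Probab.} 44 (2016), 867--882.

\bibitem{sz} R. Salem and A. Zygmund, On lacunary trigonometric series. \textit{Proc. Natl. Acad. Sci. USA} 33 (1947), 333--338.

\bibitem{xie} W. Xie, Worst-case error bounds for online learning of smooth functions. \textit{Proceedings of the 39th Conference on Learning Theory}, PMLR 336 (2026), 6858--6884.

\end{thebibliography}

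\end{document}
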